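\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Exactly Minimax Sampling Algorithms for Block Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niu and Li found the A-optimal probabilities and block sizes for sampling the outer products of a block matrix product with replacement. We study the same criterion over all unbiased schemes, allowing arbitrary dependence and arbitrary weights. For any bounds on the singular values of the blocks and any expected sample size $c$, we determine the minimax variance exactly, together with the optimal block sizes. One algorithm, which does not know the singular values, attains this variance to any prescribed accuracy. Fixing the sample size costs at most one extra outer product. For singular values $j^{-\alpha}$ with $\alpha>1/2$, the worst-case variance drops from order $1/c$ to order $c^{-2\alpha}(\log c)^{2\alpha+1}$, and we find the sharp constant.
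\end{abstract}

\section{Introduction}\label{sec1}

The product of $M\in\mathbb R^{m\times n}$ and $N\in\mathbb R^{n\times p}$ is the sum of the outer products $M^{(i)}N_{(i)}$, where $M^{(i)}$ is a column of $M$ and $N_{(i)}$ is a row of $N$. Drineas et al.\ \cite{DKM} estimated this sum by $c$ independent draws with probabilities proportional to $\|M^{(i)}\|_2\|N_{(i)}\|_2$. Their estimate $CD$ is unbiased, and its \emph{variance} $\E\|MN-CD\|_F^2$ is at most $\|M\|_F^2\|N\|_F^2/c$.

Niu and Li \cite{NL} considered $M=[M^1\ \cdots\ M^K]$ and $N^T=[N_1^T\ \cdots\ N_K^T]$, and made $c_k$ draws from the $n_k$ outer products $Z_{ki}=M^{k(i)}N_{k(i)}$ of block $k$. Their main result \cite[Theorem 3]{NL} minimizes the variance, which is the A-optimal design criterion, over the probabilities and the block sizes. The minimum is
\begin{equation}\label{NL}
\frac1c\Big(\sum_{k=1}^K\Big[\Big(\sum_{i=1}^{n_k}\|Z_{ki}\|_F\Big)^2-\|M^kN_k\|_F^2\Big]^{1/2}\Big)^2 .
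\end{equation}
Optimal independent Bernoulli sampling \cite{ATOMO} avoids repeated draws, but its worst-case variance is still of order $1/c$. The spectral norm bounds of Cohen et al.\ \cite{CNW} and, recently, of Charalambides et al.\ \cite{CPH} also give squared errors that decay no faster than $1/c$.

Faster decay is possible when the sample or the weights use the correlations between the terms. The closest work is that of Belabbas and Wolfe \cite{BW}. They selected outer products by means of minors of the Hadamard product $(M^TM)\circ(NN^T)$ and projected $MN$ onto their span, which gives a biased estimate. Results on kernel quadrature and thinning \cite{BBC,HOL,Thin,NSU} can also be applied to a sum of outer products. In particular, Neumayer et al.\ \cite{NSU} obtain the optimal order with positive weights, up to a constant oversampling factor. These bounds involve the spectrum of the Gram matrix of the terms, and they do not identify the optimal variance of an unbiased estimate. Exact optima are known for unbiased low-rank approximation \cite{Benzing,Bakong}, but there the terms come from a singular value decomposition of the target matrix and are not the given outer products.

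Here we optimize over all schemes. A \emph{scheme} is a random real vector $w$, whose law may depend on $M$ and $N$ in any way, such that $CD=\sum_{k,i}w_{ki}Z_{ki}$ has mean $MN$. Its \emph{size} is the number of nonzero weights. Suppose that the singular values of $M^k$ and $N_k$ are bounded by the vectors $\sigma^k$ and $\tau^k$. We prove that the best worst-case variance with expected size $c$ is exactly
\begin{equation}\label{V}
V(c)=\max_{B^1,\dots,B^K}\Big\{\frac1c\Big(\sum_{k,j,l}\sigma^k_jB^k_{jl}\tau^k_l\Big)^2-\sum_{k,j,l}\big(\sigma^k_jB^k_{jl}\tau^k_l\big)^2\Big\},
\end{equation}
where the $B^k$ range over the entrywise nonnegative matrices of spectral norm at most one. Thus no variance bound in terms of these singular values can be smaller, even by a constant factor.

Section \ref{sec2} gives the algorithm, proves \eqref{V}, and establishes an optimality property for each individual input. Section \ref{sec3} treats fixed sample sizes, compares the result with \eqref{NL} on every input, and describes a cheaper two step version. Section \ref{sec4} evaluates $V(c)$ in two cases, and Section \ref{sec5} concludes.

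\section{Randomized Algorithm and Minimax Sampling Criterion}\label{sec2}

We begin with one block and omit the index $k$. Let $\mathcal Z$ be the span of its outer products $Z_i$, with the Frobenius inner product. Their Gram matrix is $G=(M^TM)\circ(NN^T)$. For a set $S$ of indices, let $P_S$ be the orthogonal projector of $\mathcal Z$ onto the span of $\{Z_i:i\in S\}$. Given parameters $q_i>0$, put
\[
Q=\diag(q),\qquad L=Q^{-1/2}GQ^{-1/2},\qquad Ty=\sum_iq_i^{-1}\langle Z_i,y\rangle Z_i\quad(y\in\mathcal Z).
\]
The operator $T$ is positive definite on $\mathcal Z$, and its eigenvalues are the nonzero eigenvalues of $L$. Define
\[
d(q)=\tr T(I+T)^{-1}=\tr G(G+Q)^{-1}.
\]
The formula for the minimum norm solution of a linear system gives
\begin{equation}\label{minnorm}
\langle x,T^{-1}x\rangle=\min\Big\{\sum_iq_ia_i^2:\ \sum_ia_iZ_i=x\Big\},\qquad x\in\mathcal Z .
\end{equation}

Algorithm \ref{alg1} draws a determinantal sample from each block and corrects the bias of the projection. Below, $L^+$ is the pseudoinverse, $\mathbf 1$ is the vector of ones, and the empty determinant equals one. The set $S$ can be drawn in $O(n_k^3)$ operations; see \cite{DM}.

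\begin{algorithm}[htbp]
\caption{Unbiased Determinantal Sampling for Block Matrix Multiplication}\label{alg1}
\textbf{Input:} the blocks $M^k,N_k$ and positive vectors $q^k\in\mathbb R^{n_k}$.\\
\textbf{Output:} $C$ and $D$.
\begin{enumerate}
\item For $k=1,\dots,K$, independently, with $G,Q,L$ formed from block $k$:
\begin{enumerate}
\item draw $S\subseteq\{1,\dots,n_k\}$ with probability $\det(L_{SS})/\det(I+L)$;
\item set $w_S=G_{SS}^{-1}\big(G\mathbf 1+Q^{1/2}LL^+Q^{1/2}\mathbf 1\big)_S$;
\item let $C^k$ have the columns $w_iM^{k(i)}$ and $D_k$ the rows $N_{k(i)}$, for $i\in S$.
\end{enumerate}
\item Return $C=[C^1\ \cdots\ C^K]$ and $D=[D_1^T\ \cdots\ D_K^T]^T$.
\end{enumerate}
\end{algorithm}

The first lemma is an operator form of Horvitz--Thompson weighting. The second rests on the known formula for the mean projector of a determinantal sample \cite{DKhM,DM}, whose proof we include.

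\begin{lemma}\label{lem1}
Let $S$ be any random set such that $H=\E P_S$ is invertible on $\mathcal Z$, and let $x\in\mathcal Z$. Among all random $X$ with $P_SX=X$ and $\E X=x$, the least value of $\E\|X-x\|_F^2$ is $\langle x,(H^{-1}-I)x\rangle$. It is attained by $X=P_SH^{-1}x$.
\end{lemma}

\begin{proof}
Let $y=H^{-1}x$, so that $\E P_Sy=x$. Every admissible $X$ of finite variance satisfies
\[
0\le\E\|X-P_Sy\|_F^2=\E\|X\|_F^2-2\langle x,y\rangle+\langle y,Hy\rangle=\E\|X\|_F^2-\langle x,H^{-1}x\rangle ,
\]
with equality for $X=P_Sy$.
\end{proof}

\begin{lemma}\label{lem2}
In each block of Algorithm \ref{alg1}, $\E P_S=T(I+T)^{-1}$ and $\E|S|=d(q)$. The output satisfies $\E[CD]=MN$ and $\E\|MN-CD\|_F^2\le\sum_{k,i}q^k_i$.
\end{lemma}

\begin{proof}
Expansion in principal minors gives $\sum_Sz^{|S|}\det L_{SS}=\det(I+zT)$. Append a vector $y\in\mathcal Z$ to the family $\{q_i^{-1/2}Z_i\}$. The Gram determinant of the vectors in $S$ together with $y$ is $\det(L_{SS})\|(I-P_S)y\|_F^2$. By the rank one update formula, the right side is multiplied by $1+z\langle y,(I+zT)^{-1}y\rangle$. Subtracting the two identities gives, for $z>0$,
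\begin{equation}\label{gen}
\sum_Sz^{|S|}\det(L_{SS})(I-P_S)=\det(I+zT)\,(I+zT)^{-1}.
\end{equation}
Taking $z=1$ yields $H=\E P_S=T(I+T)^{-1}$. The sampled outer products are linearly independent, so $\E|S|=\tr H=d(q)$.

Let $x=\sum_iZ_i$. The inner products of the $Z_i$ with $H^{-1}x=x+T^{-1}x$ form the vector $G\mathbf 1+Q^{1/2}LL^+Q^{1/2}\mathbf 1$. Hence step (b) solves the normal equations for $P_SH^{-1}x$. By Lemma \ref{lem1} and \eqref{minnorm}, the block estimate is unbiased and has variance $\langle x,T^{-1}x\rangle\le\sum_iq_i$. The variances of independent blocks add.
\end{proof}

Write $d_k$ for the function $d$ of block $k$. Lemma \ref{lem2} suggests choosing the parameters by
\begin{equation}\label{W}
W(M,N;c)=\inf\Big\{\sum_{k,i}q_i^k:\ q>0,\ \sum_kd_k(q^k)\le c\Big\}.
\end{equation}
This is a convex program, because matrix inversion is operator convex. Its only data are the Gram matrices of the blocks.

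We now describe the classes of inputs. Fix positive nonincreasing vectors $\sigma^k\in\mathbb R^{r_k}$ and $\tau^k\in\mathbb R^{s_k}$, and let $R=\sum_kr_ks_k$. Let $\mathcal C$ consist of all pairs $(M,N)$ with $K$ blocks, of any dimensions, such that the ordered singular values of $M^k$ are at most $(\sigma^k,0,0,\dots)$ and those of $N_k$ are at most $(\tau^k,0,0,\dots)$. Put
\[
\mathcal A_k=\{\diag(\sigma^k)B\diag(\tau^k):\ B\ge0\text{ entrywise},\ \|B\|_2\le1\},\qquad\mathcal A=\mathcal A_1\times\dots\times\mathcal A_K .
\]
We regard $A=(A^1,\dots,A^K)\in\mathcal A$ as an array with $R$ entries, and write $|A|$ for their sum. Then \eqref{V} reads
\[
V(c)=\max_{A\in\mathcal A}\big\{|A|^2/c-\|A\|_F^2\big\}.
\]
For $c\ge R$ we have $V(c)=0$, and the product can be represented exactly by a basis of outer products in each block. From now on $0<c<R$. A small constant array then shows that $V(c)>0$.

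\begin{theorem}\label{main}
With the infimum taken over all schemes of expected size at most $c$,
\begin{equation}\label{minimax}
\max_{(M,N)\in\mathcal C}\ \inf_w\ \E\|MN-CD\|_F^2=\max_{(M,N)\in\mathcal C}W(M,N;c)=V(c).
\end{equation}
Moreover, let $A_*$ be a maximizer in the definition of $V(c)$, and set
\begin{equation}\label{ck}
c_k=c\,\frac{|A_*^k|}{|A_*|},\qquad k=1,\dots,K.
\end{equation}
For every $(M,N)\in\mathcal C$ and $\eta>0$, Algorithm \ref{alg1} with the parameters \eqref{qstar} below has expected block sizes at most $c_k$ and variance at most $V(c)+\eta$. There is a pair in $\mathcal C$ on which every scheme of expected size at most $c$ has variance at least $V(c)$, with equality only if its expected block sizes are \eqref{ck}.
\end{theorem}

The proof needs two more lemmas. For an array $\Theta=(\Theta^1,\dots,\Theta^K)$ with entries in $[0,1]$, define
\[
h_k(\Theta)=\max_{A^k\in\mathcal A_k}\langle\Theta^k,A^k\rangle,\qquad\rho_k(\Theta)=\sum_{j,l}(1-\Theta^k_{jl})^2,\qquad h=\sum_kh_k,\qquad\rho=\sum_k\rho_k .
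\]
Given $(M,N)\in\mathcal C$, let $\widehat Z_{ki}\in\mathbb R^{r_k\times s_k}$ be the matrix of $Z_{ki}$ with respect to the left singular vectors of $M^k$ and the right singular vectors of $N_k$, padded with zeros if the ranks are smaller than $r_k$ and $s_k$. This change of coordinates preserves the Gram matrix of each block.

\begin{lemma}\label{lem3}
Let $f_{ki}=\|\Theta^k\circ\widehat Z_{ki}\|_F$. Then
\begin{equation}\label{two}
d_k(q^k)\le\sum_i\frac{f_{ki}^2}{q^k_i}+\rho_k(\Theta)\qquad\text{and}\qquad\sum_if_{ki}\le h_k(\Theta).
\end{equation}
The first inequality holds for any family of matrices $\widehat Z_{ki}\in\mathbb R^{r_k\times s_k}$.
\end{lemma}

\begin{proof}
We omit $k$. Extend $T$ by zero to $\mathbb R^{r\times s}$. Its diagonal entry at the coordinate $(j,l)$ is $t_{jl}=\sum_i(\widehat Z_i)_{jl}^2/q_i$. The corresponding diagonal entry of $(I+T)^{-1}$ is at least $1/(1+t_{jl})$. Since $t/(1+t)=\min_\theta\{\theta^2t+(1-\theta)^2\}$, we get
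\[
d(q)\le\sum_{j,l}\frac{t_{jl}}{1+t_{jl}}\le\sum_{j,l}\big(\Theta_{jl}^2t_{jl}+(1-\Theta_{jl})^2\big),
\]
which is the first inequality.

For the second, write $(\widehat Z_i)_{jl}=\sigma_j\tau_lu_{ij}v_{il}$, where $\sum_iu_{ij}^2\le1$ and $\sum_iv_{il}^2\le1$ for all $j,l$. Put $\Gamma_{jl}=\Theta_{jl}\sigma_j\tau_l$, so that $f_i^2=\sum_{j,l}\Gamma_{jl}^2u_{ij}^2v_{il}^2$, and define
\[
B_{jl}=\sum_{i:f_i>0}\frac{\Gamma_{jl}u_{ij}^2v_{il}^2}{f_i}\ge0 .
\]
Then $\langle\Gamma,B\rangle=\sum_if_i$. For any $x\in\mathbb R^r$ and $y\in\mathbb R^s$, two applications of the Cauchy--Schwarz inequality give
\begin{align*}
x^TBy&=\sum_{i:f_i>0}\frac1{f_i}\sum_{j,l}(\Gamma_{jl}u_{ij}v_{il})(x_ju_{ij}\,y_lv_{il})\\
&\le\sum_i\Big(\sum_jx_j^2u_{ij}^2\Big)^{1/2}\Big(\sum_ly_l^2v_{il}^2\Big)^{1/2}\le\|x\|_2\|y\|_2 .
\end{align*}
Thus $\|B\|_2\le1$. The matrix $A=\diag(\sigma)B\diag(\tau)$ is therefore admissible, and $\langle\Theta,A\rangle=\sum_if_i$.
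\end{proof}

\begin{lemma}\label{lem4}
We have
\begin{equation}\label{dual}
V(c)=\min_{\Theta:\ \rho(\Theta)<c}\frac{h(\Theta)^2}{c-\rho(\Theta)} .
\end{equation}
With $\mu=|A_*|/c$, a minimizer is given entrywise by $\Theta_*=1-A_*/\mu$. It satisfies
\begin{equation}\label{kkt}
h_k(\Theta_*)=|A_*^k|-\|A_*^k\|_F^2/\mu,\qquad\rho_k(\Theta_*)=\|A_*^k\|_F^2/\mu^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $A\in\mathcal A$ we have $|A|=\langle\Theta,A\rangle+\langle1-\Theta,A\rangle\le h+\sqrt\rho\,\|A\|_F$. By the Cauchy--Schwarz inequality, $|A|^2\le c\,\big(h^2/(c-\rho)+\|A\|_F^2\big)$. Hence $V(c)\le h^2/(c-\rho)$.

Since $V(c)>0$, we have $\mu>0$. The set $\mathcal A$ is convex, so the first order condition at $A_*$ is
\begin{equation}\label{foc}
\langle\mu-A_*,A-A_*\rangle\le0\qquad\text{for all }A\in\mathcal A .
\end{equation}
Replacing an entry of a nonnegative matrix by zero does not increase its spectral norm. We may therefore take for $A$ the array $A_*$ with one entry replaced by zero. This shows that every entry of $A_*$ is at most $\mu$, so $\Theta_*$ has entries in $[0,1]$. Varying only block $k$ in \eqref{foc} gives $h_k(\Theta_*)=\langle\Theta_*^k,A_*^k\rangle$, and \eqref{kkt} follows. Finally, $V(c)=\mu^2c-\|A_*\|_F^2$. Summing \eqref{kkt} over $k$ thus gives $h(\Theta_*)=V(c)/\mu$ and $c-\rho(\Theta_*)=V(c)/\mu^2>0$, so the quotient in \eqref{dual} equals $V(c)$.
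\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bound.} Let $(M,N)\in\mathcal C$ and choose
\begin{equation}\label{qstar}
q_i^k=\mu\,\|\Theta_*^k\circ\widehat Z_{ki}\|_F+\eta/n .
\end{equation}
By \eqref{two} and \eqref{kkt},
\[
d_k(q^k)\le\frac{h_k(\Theta_*)}\mu+\rho_k(\Theta_*)=\frac{|A_*^k|}\mu=c_k,\qquad\sum_{k,i}q_i^k\le\mu h(\Theta_*)+\eta=V(c)+\eta .
\]
Together with Lemma \ref{lem2}, this proves the claim about Algorithm \ref{alg1}. It also gives $\inf_w\E\|MN-CD\|_F^2\le W(M,N;c)\le V(c)$.

\emph{Lower bound.} Fix $k$ and write $A_*^k=\diag(\sigma^k)B\diag(\tau^k)$. The symmetric nonnegative matrix $\left[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right]$ has norm at most one. Taking a Perron vector on each of its connected components, we obtain strictly positive vectors $x,y$ with $By\le x$ and $B^Tx\le y$. Let block $k$ contain, for each $(j,l)$, the column and the row
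\[
\sigma_j^k\,(B_{jl}y_l/x_j)^{1/2}\,\mathbf e_{(k,j)}\qquad\text{and}\qquad\tau_l^k\,(B_{jl}x_j/y_l)^{1/2}\,\mathbf e_l^T .
\]
Here the $\mathbf e_{(k,j)}$ are the coordinate vectors of $\mathbb R^m$ with $m=\sum_kr_k$, and the $\mathbf e_l$ are those of $\mathbb R^p$ with $p=\max_ks_k$. The rows of $M^k$ are orthogonal, and row $(k,j)$ has squared norm $(\sigma^k_j)^2(By)_j/x_j\le(\sigma_j^k)^2$. Likewise, the columns of $N_k$ are orthogonal with norms at most $\tau^k_l$. Hence $(M,N)\in\mathcal C$.

The outer products of this pair are mutually orthogonal, and their norms are the entries of $A_*$. Denote the positive entries by $a_\nu$. For any scheme, orthogonality and unbiasedness force $\E w_\nu=1$. With $\pi_\nu=\Pr(w_\nu\ne0)$, it follows that $\E w_\nu^2\ge1/\pi_\nu$. If $\sum_\nu\pi_\nu\le c$, then
\[
\E\|MN-CD\|_F^2\ge\sum_\nu a_\nu^2\Big(\frac1{\pi_\nu}-1\Big)\ge\frac{|A_*|^2}c-\|A_*\|_F^2=V(c).
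\]
Equality requires $\pi_\nu=ca_\nu/|A_*|$ for all $\nu$, which gives the block sizes \eqref{ck}.
\end{proof}

\begin{remark}
The program \eqref{W} does not involve $\sigma^k$ or $\tau^k$. Algorithm \ref{alg1} with a solution of \eqref{W} accurate to $\eta$ is therefore minimax, up to $\eta$, on all classes $\mathcal C$ at once. Although it treats the blocks independently, the lower bound covers schemes that couple them.
\end{remark}

\begin{remark}
Let $\sigma^k$ and $\tau^k$ be the actual nonzero singular values. Since $|A^k|\le\|\sigma^k\|_2\|\tau^k\|_2$ and $\|A\|_F^2\ge|A|^2/R$, even the crudest estimate gives
\[
V(c)\le\Big(\frac1c-\frac1R\Big)\Big(\sum_k\|M^k\|_F\|N_k\|_F\Big)^2<\frac{\|M\|_F^2\|N\|_F^2}c .
\]
\end{remark}

Theorem \ref{main} concerns the worst pair in a class. The next result holds for each individual pair. It compares Algorithm \ref{alg1} with all samples whose law is unchanged when rows of $N$ change sign, as is the case for sampling by norms or by leverage scores. The weights may still depend on the signs.

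\begin{theorem}\label{inst}
Fix $M$ and $N$. For a random set $S_k$ of indices in block $k$, let $v_k(a)$ be the least variance of an unbiased estimate of $M^k\diag(a)N_k$ that lies in the span of $\{Z_{ki}:i\in S_k\}$. Put $v_k(a)=\infty$ if there is none.
\begin{enumerate}
\item[(i)] Given $q^k>0$, the minimum of $\E|S_k|$ subject to $v_k(a)\le\sum_iq_i^ka_i^2$ for all $a\in\mathbb R^{n_k}$ is $d_k(q^k)$. The sample of Algorithm \ref{alg1} attains it.
\item[(ii)] The infimum of $\sum_k\max_{a\in\{\pm1\}^{n_k}}v_k(a)$ subject to $\sum_k\E|S_k|\le c$ lies between $\frac2\pi W(M,N;c)$ and $W(M,N;c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work in one block and let $H=\E P_S$. If $Hy=0$, then $P_Sy=0$ almost surely, so $y$ is orthogonal to every matrix that has an unbiased estimate. Hence $H$ is invertible whenever $v$ is finite on all sign vectors. In that case Lemma \ref{lem1} gives $v(a)=\langle x_a,(H^{-1}-I)x_a\rangle$, where $x_a=\sum_ia_iZ_i$.

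By \eqref{minnorm}, the constraint in (i) is thus equivalent to $H^{-1}-I\preceq T^{-1}$, that is, to $H\succeq T(I+T)^{-1}$. It implies $\E|S|\ge\tr H\ge d(q)$. Lemma \ref{lem2} shows that equality is attained. This proves (i) and the upper bound in (ii).

For the lower bound we use the dual form of the $\pi/2$ theorem \cite{Nes}: for every positive semidefinite matrix $F$ there is a diagonal matrix $Q\succeq F$ with $\tr Q\le\frac\pi2\max_{a\in\{\pm1\}^n}a^TFa$. Apply it to each quadratic form $v_k$, and add an arbitrarily small positive number to the diagonal. By (i), the resulting vectors satisfy $d_k(q^k)\le\E|S_k|$, so they are feasible in \eqref{W}.
\end{proof}

\section{Modifications of the Minimax Algorithm}\label{sec3}

Algorithm \ref{alg1} has a random size and uses the Gram matrices of whole blocks. We address these two points in turn.

\subsection{Modification with Fixed Block Sizes}

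Give block $k$ an integer size $b_k\ge1$. If $b_k\ge\dim\mathcal Z$, represent $M^kN_k$ exactly in a basis of outer products. Otherwise, condition the set in Algorithm \ref{alg1} on $|S|=b_k$, which is the volume sampling of \cite{DRVW}. Then use the estimate $P_SH^{-1}(M^kN_k)$, where $H$ is the mean projector under the conditioned law.

\begin{theorem}\label{fixed}
This estimate is unbiased and uses at most $b_k$ outer products of block $k$.
\begin{enumerate}
\item[(i)] Its variance is at most that of $b_k$ draws with replacement with probabilities $q_i^k/\sum_{i'}q_{i'}^k$.
\item[(ii)] If $b_k\ge d_k(q^k)+1$, its variance is at most $\sum_iq_i^k$.
\end{enumerate}
Moreover, for an integer $c\ge2$, the minimax variance on $\mathcal C$ of the schemes whose size never exceeds $c$ lies between $V(c)$ and $V(c-1)$.
\end{theorem}

\begin{proof}
We omit $k$ and assume $b<\dim\mathcal Z$. Let $t=(t_j)$ be the eigenvalues of $T$, and let $x_j$ be the coordinates of $x=\sum_iZ_i$ in an orthonormal eigenbasis. Write $e_b$ for the elementary symmetric polynomial of degree $b$, and $t_{-j}$ for $t$ with $t_j$ removed. The coefficient of $z^b$ in \eqref{gen} shows that $H$ is diagonal in this basis, with entries
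\[
1-\frac{e_b(t_{-j})}{e_b(t)}=\frac{t_je_{b-1}(t_{-j})}{e_b(t)}>0 .
\]
By Lemma \ref{lem1}, the estimate is unbiased and its variance is
\begin{equation}\label{fv}
\sum_j\frac{x_j^2}{t_j}\,\frac{e_b(t_{-j})}{e_{b-1}(t_{-j})}.
\end{equation}
Also, $\sum_jx_j^2/t_j\le\sum_iq_i$ by \eqref{minnorm}.

Since $be_b\le e_1e_{b-1}$ for nonnegative arguments, \eqref{fv} is at most
\[
\frac1b\sum_j\frac{x_j^2}{t_j}(\tr T-t_j)\le\frac1b\Big[\Big(\sum_iq_i\Big)\sum_i\frac{\|Z_i\|_F^2}{q_i}-\|x\|_F^2\Big].
\]
The right side is the variance of sampling with replacement, which proves (i).

For (ii) we use Darroch's theorem \cite{Dar}: a sum of independent Bernoulli variables has a unimodal law, and each mode differs from the mean by less than one. Take the success probabilities $t_i/(1+t_i)$ for $i\ne j$. The probability of $\ell$ successes is proportional to $e_\ell(t_{-j})$, and the mean is at most $d(q)\le b-1$. Every mode is therefore at most $b-1$, so $e_b(t_{-j})\le e_{b-1}(t_{-j})$. Now (ii) follows from \eqref{fv}.

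In the last statement, the lower bound comes from Theorem \ref{main}. For the upper bound, take the parameters \eqref{qstar} for the budget $c-1$ and merge all blocks into one. Extending the operators $T_k$ of the blocks by zero, we have $T=\sum_kT_k$, and so
\[
d(q)=\sum_k\tr T_k(I+T)^{-1}\le\sum_k\tr T_k(I+T_k)^{-1}\le c-1 .
\]
Apply (ii) with $b=c$ and let $\eta\to0$.
\end{proof}

\begin{remark}
After zero outer products are discarded, part (i) applies to any probabilities and integer block sizes in the algorithm of \cite{NL}, including the optimal ones. With the same parameters, the modified algorithm has no larger variance on any input.
\end{remark}

\begin{remark}
The fixed size value can exceed $V(c)$. Let $K=1$, $\sigma=(1)$ and $\tau=(1,\epsilon)$ with $0<\epsilon<1$, so that $V(1)=\epsilon$. Take $M=(1,1)/\sqrt2$, and let $N$ have the rows $(\pm1,\epsilon)/\sqrt2$. The two outer products are linearly independent, so $\E w_1=\E w_2=1$. If the size never exceeds one, then $\E\|CD\|_F^2\ge\frac{1+\epsilon^2}4(\pi_1^{-1}+\pi_2^{-1})\ge1+\epsilon^2$, and the variance is at least $1$.
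\end{remark}

\subsection{Modification with a Pilot Sample}

Let $\Lambda=\sum_{k,i}\|Z_{ki}\|_F\le\|M\|_F\|N\|_F$, and assume $\Lambda>0$. Algorithm \ref{alg2} first reduces the number of terms by the method of \cite{DKM}.

\begin{algorithm}[htbp]
\caption{Two Step Determinantal Sampling}\label{alg2}
\textbf{Input:} the blocks $M^k,N_k$, a budget $c$, a pilot size $c_0$, and $\eta>0$.\\
\textbf{Output:} $C$ and $D$.
\begin{enumerate}
\item Draw $c_0$ indices $(k,i)$ independently with probabilities $p_{ki}=\|Z_{ki}\|_F/\Lambda$. Let $\omega_{ki}$ be the number of occurrences of $(k,i)$ divided by $c_0p_{ki}$. Form $M',N'$ from the drawn columns $\omega_{ki}M^{k(i)}$ and rows $N_{k(i)}$.
\item Find $q$ feasible for $W(M',N';c+1)$ and within $\eta$ of the infimum. Run Algorithm \ref{alg1} on $M',N'$ with this $q$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{twostep}
For $(M,N)\in\mathcal C$, Algorithm \ref{alg2} is unbiased, has expected size at most $c+1$, and satisfies
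\[
\E\|MN-CD\|_F^2\le V(c)+\frac{2\Lambda^2}{c_0}+\eta .
\]
\end{theorem}

\begin{proof}
The first step is unbiased with variance at most $\Lambda^2/c_0$. By Lemma \ref{lem2} and the law of total variance, it suffices to bound the mean of $W(M',N';c+1)$. Let $f_{ki}=\|\Theta_*^k\circ\widehat Z_{ki}\|_F$, $F=\sum\omega_{ki}f_{ki}$ and $\rho=\rho(\Theta_*)$. Apply the first inequality of \eqref{two} to the matrices $\omega_{ki}\widehat Z_{ki}$. It shows that the parameters $F\omega_{ki}f_{ki}/(c+1-\rho)+\epsilon$ are feasible for every $\epsilon>0$. Hence $W(M',N';c+1)\le F^2/(c+1-\rho)$.

The variable $F$ is the average of $c_0$ independent variables with values in $[0,\Lambda]$, and $\E F\le h(\Theta_*)$ by \eqref{two}. Thus $\E F^2\le h(\Theta_*)^2+\Lambda^2/c_0$. Since $c>\rho$, Lemma \ref{lem4} gives $\E W(M',N';c+1)\le V(c)+\Lambda^2/c_0$.
\end{proof}

\begin{remark}
The norms and Gram matrices in Algorithm \ref{alg2} cost $O((n+c_0^2)(m+p))$ operations. The convex program and the determinantal sampling involve only matrices of order at most $c_0$. Forming $CD$ then costs $O((c+1)mp)$ on average, compared with $O(c_0mp)$ for the pilot estimate. Time is saved only when $m$ and $p$ are large relative to $c_0$.
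\end{remark}

\section{Explicit Examples}\label{sec4}

We evaluate $V(c)$ analytically for two kinds of spectra.

\medskip\noindent\textbf{Case I: flat spectra.} Suppose that each $\sigma^k$ and each $\tau^k$ has equal entries. Put $g_k=\|\sigma^k\|_2\|\tau^k\|_2$ and $R_k=r_ks_k$. Every $A^k\in\mathcal A_k$ has $|A^k|\le g_k$, and the constant matrix with the same sum also belongs to $\mathcal A_k$. It has the least Frobenius norm for that sum, so $A_*^k$ is constant. Its entries are at most $\mu$, and if they are smaller, \eqref{foc} forces $|A^k_*|=g_k$. Therefore
\[
c_k=\min\{g_k/\mu,\ R_k\},\qquad V(c)=\sum_{k=1}^Kg_k^2\Big(\frac1{c_k}-\frac1{R_k}\Big),
\]
where $\mu$ is determined by $\sum_kc_k=c$.

\medskip\noindent\textbf{Case II: polynomial decay.} Here the order of convergence changes.

\begin{theorem}\label{poly}
Let $K=1$, $\alpha>1/2$, and $\sigma_j=\tau_j=j^{-\alpha}$ for $1\le j\le r$. As $c\to\infty$, uniformly in $r\ge c$,
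\[
V(c)=(1+o(1))\;2\alpha\Big(\frac{2\alpha-1}{2\alpha+1}\Big)^{2\alpha-1}\,\frac{(\log c)^{2\alpha+1}}{c^{2\alpha}} .
\]
\end{theorem}

The proof is given in Appendix \ref{app}. By Theorem \ref{fixed}, the same asymptotic formula holds for a fixed sample size. For example, $\alpha=1$ gives the minimax variance $(\frac23+o(1))(\log c)^3/c^2$. In contrast, on the pair $M=N=\diag(\sigma)$ of the same class, the optimum \eqref{NL} equals $\big[(\sum_j\sigma_j^2)^2-\sum_j\sigma_j^4\big]/c$, which is of order $1/c$ for every $\alpha>1/2$.

\section{Concluding Remarks}\label{sec5}

The minimax A-optimal design problem for block matrix multiplication has the exact value \eqref{V} and the block sizes \eqref{ck}. Its least favorable inputs have mutually orthogonal outer products, and a bias-corrected determinantal sample does at least as well on every other input with the same singular value bounds.

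The weights may be negative, and they cost more to compute than those of \cite{NL}. The gain is mainly in the number of columns and rows that must be stored, transmitted or multiplied. Our results concern the variance. They give tail bounds through Markov's inequality, but we do not prove exponential tail bounds for these algorithms.

\appendix
\section{Proof of Theorem \ref{poly}}\label{app}

We use a shrinkage profile of the kind familiar from Pinsker's filter \cite{Pin}. Put $\gamma=\alpha-\frac12$ and $\phi(u)=\max\{1-u^\gamma,0\}$. Let $J_1=\int_0^1\phi$ and $J_2=\int_0^1\phi^2$. Then
\[
J_1=\frac\gamma{\gamma+1},\qquad J:=J_1-J_2=\int_0^1u^\gamma\phi(u)\,du=\frac{J_1}{2\gamma+1}.
\]
Define $t>1$ by $c=J_1t\log t$. For large $c$ we have $t\le c\le r$. By monotonicity, $\sum_{l\ge1}\phi(jl/t)^b=J_bt/j+O(1)$ for $b=1,2$. Summing over $j\le t$ gives
\begin{equation}\label{sum}
\sum_{j,l}\phi(jl/t)^b=(J_b+o(1))\,t\log t,\qquad b=1,2 .
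\end{equation}
Only $O(t\log\log t)$ pairs satisfy both $jl\le t$ and $\max\{j,l\}>t/\log t$. Hence \eqref{sum} remains true when the sum is restricted to $j,l\le t/\log t$.

\emph{Upper bound.} Take $\Theta_{jl}=1-\phi(jl/t)=\min\{1,(jl/t)^\gamma\}$. By \eqref{sum}, $c-\rho(\Theta)=(J+o(1))t\log t$. For $j,l\le t$ we use $\Theta_{jl}\sigma_j\tau_l\le t^{-\gamma}(jl)^{-1/2}$, and elsewhere we use $\Theta_{jl}\le1$. Since the matrices $B$ in the definition of $h$ are nonnegative and have norm at most one,
\[
h(\Theta)\le t^{-\gamma}\sum_{j\le t}\frac1j+2\|\sigma\|_2\Big(\sum_{j>t}j^{-2\alpha}\Big)^{1/2}=t^{-\gamma}(\log t+O(1)).
\]
By \eqref{dual}, $V(c)\le(1+o(1))J^{-1}t^{-2\gamma-1}\log t$.

\emph{Lower bound.} Let $\nu=t^{-\gamma-1}/(J+1/\log t)$. Put $A_{jl}=\nu\phi(jl/t)$ for $j,l\le t/\log t$, and $A_{jl}=0$ otherwise. Let $B_{jl}=(jl)^\alpha A_{jl}$. The function $\psi(u)=u^\gamma\phi(u)$ has integral $J$ and total variation $1/2$, so $\sum_{l\ge1}\psi(jl/t)\le Jt/j+1$. For $j\le t/\log t$ it follows that
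\[
\sum_lB_{jl}\,l^{-1/2}\le\nu t^\gamma j^{1/2}\sum_{l\ge1}\psi(jl/t)\le\nu t^{\gamma+1}(J+j/t)\,j^{-1/2}\le j^{-1/2}.
\]
The matrix $B$ is symmetric and nonnegative, so the Schur test gives $\|B\|_2\le1$. Thus $A\in\mathcal A$. By the restricted form of \eqref{sum},
\[
V(c)\ge\frac{|A|^2}c-\|A\|_F^2=\nu^2(J_1-J_2+o(1))\,t\log t=(1+o(1))J^{-1}t^{-2\gamma-1}\log t .
\]

The two bounds agree. Substituting $t=(1+o(1))\,c/(J_1\log c)$ gives
\[
V(c)=(1+o(1))(2\gamma+1)J_1^{2\gamma}\,c^{-2\gamma-1}(\log c)^{2\gamma+2},
\]
which is the stated formula. \qed

\end{document}
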